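\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\mathop{\mathrm{median}}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf LOCATING THE POLE OF A STAR-SHAPED SUPPORT}
\vspace{2pt}
\centerline{\large\bf WITH APPLICATION TO FRONTIER ESTIMATION}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
Estimating a star-shaped set in polar coordinates requires a pole, that is, a
point from which the whole set is visible. We ask how well a pole can be found
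from $n$ random points of the set, and determine the minimax rates up to
logarithmic factors in every dimension. For planar sets of bounded perimeter, one
can find a point about which the set is star-shaped up to an area $n^{-5/8}$.
If the boundary is fractal, the pole is unique, and it is located more accurately
as the boundary gets rougher: in the plane the rate passes $n^{-1}$ and approaches
$n^{-2}$. As an application, ignorance of the pole slows down the estimation of a
planar frontier exactly when its regularity exceeds $1/3$.
\end{quotation}

\section{Introduction}

The estimation of a set $S\subset\R^d$ from random points goes back to
Geffroy~(1964). When the boundary has H\"older regularity $\beta$, the minimax rate
for the volume of the symmetric difference is $n^{-\beta/(\beta+d-1)}$ (Korostelev
and Tsybakov~(1993), Mammen and Tsybakov~(1995)). Integral functionals can be
estimated faster (Gayraud~(1997), Reiss and Selk~(2017), Reiss and Wahl~(2019)).
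Sets with fractal boundaries are considered by Lachi\`eze-Rey and Vega~(2015).

Girard and Menneteau~(2011) treat star-shaped supports by passing to polar
coordinates. The unknown becomes a frontier function $f$ on the sphere, and a
transformation of the radius makes the point process uniform again. This
presupposes that a pole of $S$ is given. The centre is also given in
Kamiya~(2017). Ba\'{\i}llo and Cuevas~(2001) construct a consistent star-shaped
estimator of $S$ from a union of balls, and Cholaquidis and Cuevas~(2020) deal with
a related unknown, the orientation of a biconvex set. To our knowledge, no rate of
convergence and no lower bound is available for the pole.

This is the question studied here. No symmetry is assumed, so that the pole shows
itself only through the direction in which the teeth of the boundary point. The
obvious method is to fit a star-shaped set and to take its pole. It guarantees that
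$S$ is star-shaped about that point up to a volume $n^{-\beta/(\beta+d-1)}$. We
show that the optimal exponent is larger by the factor
$(3\beta+2d-2)/(3\beta+d-1)$, because teeth which are too small to be reconstructed
still reveal their common direction. The estimator is defined in
section~\ref{estima}, and upper and lower bounds are stated in section~\ref{main}.
Section~\ref{frontier} draws the consequences for the estimation of $f$, and
section~\ref{proofs} contains the proofs.

\section{A pole estimator}
\label{estima}

Let $d\geq2$ and $D=d-1$. Lebesgue measure is written $|\cdot|$, and $\B$ is the
closed ball with centre $0$ and known radius $R$. A Borel set $S\subset\B$ is
star-shaped about $\theta$, and $\theta$ is a {\em pole} of $S$, if
$[\theta,z]\subset S$ for all $z\in S$. As in Girard and Menneteau~(2011), the data
are of one of two kinds:\smallskip\\
(P) a Poisson process with mean measure $nc\,\one_S(z)\,dz$, where $c>0$ is unknown;\\
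(E) $n$ independent points, uniformly distributed on $S$.\smallskip\\
Since a pole need not be unique, we assess a candidate $\theta$ by its {\em defect}
\[
\ell_S(\theta)=\inf\{|S\triangle G|:\ G\mbox{ is star-shaped about }\theta\}.
\]
This is the error that every polar estimator centred at $\theta$ is bound to make.

Given $\theta\in\B$, write $z=\theta+yx$ with $|x|=1$, and apply the transformation
$v=\Phi(y)=y^d/d$ of Girard and Menneteau~(2011). In the coordinates $(x,v)$,
Lebesgue measure is $\sigma(dx)\,dv$, with $\sigma$ the surface measure of the
sphere. A set with pole $\theta$ and frontier $f$ is, up to a null set,
$\{v\leq g(x)\}$ with $g=\Phi(f)$. Put $V=\lceil\Phi(2R)\rceil$. For a function $w$
on the ball $\{v\leq V\}\supset\B$, define
\[
A_\theta w(x,v)=\int_v^V\frac{w(x,v')\,dv'}{\max(v'-v,1/n)},
\qquad Q_\theta(w)=\langle 1-w,A_\theta w\rangle,
\]
where the scalar product is that of $L^2$ on this ball. Thus $Q_\theta(\one_S)$ is
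a weighted count of the pairs in which a point outside $S$ hides a point of $S$
from $\theta$. Our estimator minimizes an estimate of this quantity.

Let $L=\lceil\log^2n\rceil$. In situation (P), split the points at random into
$2L+2$ independent Poisson processes $N',N'',N_1,\dots,N_{2L}$, each of intensity
$m=nc/(2L+2)$ on $S$. In situation (E), first draw a Poisson variable with mean
$n/2$ and keep that many points, or all of them if it exceeds $n$. Let
$\Theta_n=\B\cap n^{-2}\mathbb{Z}^d$. A number is called dyadic if it is an integer
power of $2$. For dyadic $h\leq1$, cut each face of $[-1,1]^d$ into $h^{-D}$ equal
cubes and project them radially. This gives nested partitions $\mathcal{I}_h$ of
the sphere into $2dh^{-D}$ cells of diameter at most $2\sqrt D\,h$.

\medskip\noindent{\it Pilot frontiers.}
Let $\hat m$ be the largest ratio $N'(H)/|H|$ over the cubes $H$ of a fixed grid of
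side $d^{-1/2}$. For $\theta\in\Theta_n$ and dyadic $h\in[n^{-2},1]$, let
$\mathcal{G}_{\theta,h}$ consist of the sets $\{v\leq\gamma(x)\}$ about $\theta$,
where $\gamma$ is constant on the cells of $\mathcal{I}_h$ with values in
$[0,V]\cap n^{-1}\mathbb{Z}$. Let $\hat G_{\theta,h}=\{v\leq\hat g_{\theta,h}(x)\}$
maximize $N'(G)-\hat m|G|/2$ over $\mathcal{G}_{\theta,h}$.

\medskip\noindent{\it Candidate partitions.}
Take $\theta\in\Theta_n$ and dyadic $h,\eps,\eta\in[n^{-2},1]$ with $\eps\leq h$.
Cut the cone from $\theta$ over each cell of $\mathcal{I}_\eps$ at the levels
\begin{equation}
\label{levels}
v=\hat g_{\theta,h}(x)\quad\mbox{and}\quad
v=\hat g_{\theta,h}(x)\pm n^{-1}(1+\eta)^j,\quad j\geq0.
\end{equation}
Intersecting with $\B$ and discarding null sets, we obtain a partition $\cP$ of
$\B$ into $M(\cP)=O(\eps^{-D}\eta^{-1}\log n)$ boxes.

\medskip\noindent{\it Selection of a partition.}
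Set $T_l(\cP)=\sum_{B\in\cP}N_l(B)(N_l(B)-1)/|B|$ and
\[
\Delta(\cP,\cP')=\med_{1\leq l\leq L}\big(T_l(\cP')-T_l(\cP)\big)
+n\big(M(\cP)^{1/2}-M(\cP')^{1/2}\big).
\]
Let $\hat\cP$ minimize $\max_{\cP'}\Delta(\cP,\cP')$ among the candidates.

\medskip\noindent{\it Selection of the pole.}
Let $\Gamma$ be the union of the boxes $B\in\hat\cP$ such that $\hat m|B|\geq L$ and
$N''(B)\geq\hat m|B|/2$. For $z\in B\in\hat\cP$, let $p_z=\one_B/|B|$ if
$z\notin\Gamma$, and $p_z=0$ otherwise. With $(Z_i)$ the points of $N_l$ and
$A_\theta^*$ the adjoint of $A_\theta$, put
\[
U_l(\theta)=Q_\theta(\one_\Gamma)
+\frac1{\hat m}\sum_i\langle A_\theta^*(1-\one_\Gamma)-A_\theta\one_\Gamma,p_{Z_i}\rangle
-\frac1{\hat m^2}\sum_{i\neq j}\langle p_{Z_i},A_\theta p_{Z_j}\rangle .
\]
The estimator is
\begin{equation}
\label{defest}
\hat\theta_n=\mathop{\arg\min}_{\theta\in\Theta_n}\hat Q_n(\theta),
\qquad \hat Q_n(\theta)=\med_{L<l\leq2L}U_l(\theta).
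\end{equation}
Ties are broken by a fixed rule, and $\hat\theta_n=0$ if $\hat m=0$.

\begin{remark}
Several standard devices enter this construction. The pilot is an excess mass
estimator (Hartigan~(1987)). The statistic $T_l$ is related to the cross-validation
of histograms (Rudemo~(1982)), and the removal of diagonal terms is usual for
quadratic functionals (Bickel and Ritov~(1988)). Comparison by medians follows
Lerasle and Oliveira~(2011) and Lugosi and Mendelson~(2020). Counting points only
outside a preliminary estimate of the set is an idea from volume estimation
(Korostelev and Tsybakov~(1993), Gayraud~(1997)).
\end{remark}

\section{Main results}
\label{main}

The regularity of $S$ is measured without reference to a pole. For a unit vector
$e$ and $t>0$, let
\[
\omega_S(t,e)=\sup_{0\leq s\leq t}|S\triangle(S+se)|.
\]
Fix $\beta\in(0,1]$ and $K,\kappa>0$, and consider the following assumptions.\smallskip\\
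(S.1) $S\subset\B$ is star-shaped and contains a ball of radius $1$.\\
(S.2) $\omega_S(t,e)\leq Kt^\beta$ for all $e$ and all $t>0$.\\
(S.3) $\omega_S(t,e)\geq\kappa t^\beta$ for all $e$ and all $t\in(0,1]$.\smallskip\\
Let $\mathcal{S}_\beta$ be the class defined by (S.1) and (S.2). For $\beta<1$, let
$\mathcal{R}_\beta$ be the subclass where (S.3) also holds.

The ball in (S.1) is unknown and need not contain a pole. For $\beta=1$, (S.2)
amounts to a bound on the perimeter (Galerne~(2011)). In general, (S.2) holds when
$f$ is $\beta$-H\"older and bounded away from zero, since a translation of length
$t$ then only affects points at radial distance $O(t^\beta)$ from the frontier. It
also allows jumps, long spikes and deep cracks. Assumption (S.3) says that $S$ is
no smoother than $\beta$ in any direction. A piece of boundary given by a
Weierstrass function is enough for this, see Lemma~\ref{lemrough}.

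The rates are expressed through the two scales
\[
h_n=n^{-\frac1{\beta+D}},\qquad
\eps_n=n^{-\frac{3\beta+2D}{(\beta+D)(3\beta+D)}}.
\]
The first one is the resolution at which $S$ can be reconstructed. They satisfy
\begin{equation}
\label{balance}
\eps_n^{-D}(h_n/\eps_n)^\beta=(n\eps_n^\beta)^2,\qquad
n^{-2}\ll\eps_n\ll h_n,\qquad n^{-1}\ll\eps_n^\beta .
\end{equation}
All statements below hold in both situations (P) and (E) for $n$ large enough. The
letter $C$ denotes constants which depend at most on $d,\beta,R,K,\kappa$ and $c$.

\begin{theorem}
\label{thupper}
For all $\beta\in(0,1]$,
\[
\sup_{S\in\mathcal{S}_\beta}\E\,\ell_S(\hat\theta_n)\leq C(\log n)^6\,\eps_n^\beta .
\]
\end{theorem}

\begin{corollary}
\label{corpole}
Let $\beta<1$. Every $S\in\mathcal{R}_\beta$ has a unique pole $\theta_S$, and
\[
\sup_{S\in\mathcal{R}_\beta}\E\,|\hat\theta_n-\theta_S|
\leq C(\log n)^{6(1-\beta)/\beta}\,\eps_n^{1-\beta}.
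\]
\end{corollary}
The estimator (\ref{defest}) does not use $\beta$, $K$, $\kappa$ or $c$. The next
result shows that neither power of $n$ can be improved, even if they are known.

\begin{theorem}
\label{thlower}
Let $R\geq2\sqrt d$, and let $K$ be large enough and $\kappa$ small enough in terms
of $d$ and $\beta$. Every estimator $\tilde\theta_n$ satisfies
\[
\sup_{S\in\mathcal{S}_\beta}\E\,\ell_S(\tilde\theta_n)\geq\frac{\eps_n^\beta}C
\qquad\mbox{and, if }\beta<1,\qquad
\sup_{S\in\mathcal{R}_\beta}\E\,|\tilde\theta_n-\theta_S|\geq\frac{\eps_n^{1-\beta}}C .
\]
This remains true if the suprema are restricted to sets whose frontier about some
pole is at least $1$ and $\beta$-H\"older, with a constant depending on $d$ and $\beta$.
\end{theorem}
The identity in (\ref{balance}) explains the exponent. Teeth of width $\eps$ have
height $\eps^\beta$, but the frontier which carries them is only known to within
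$h_n^\beta$. They must therefore be sought among $M=\eps^{-D}(h_n/\eps)^\beta$
boxes. Counting pairs in these boxes produces a noise $M^{1/2}/n$, to be compared
with the total volume $\eps^\beta$ of the teeth. We do not claim that the
logarithmic factors are optimal.

\begin{remark}
The rates are unchanged for a non-uniform Poisson process with mean measure
$nc\,\varphi(z)\one_S(z)\,dz$, where $\varphi$ is known and lies between two
positive constants. Indeed, each model is obtained from the other by thinning, up
to a change of $c$.
\end{remark}

\section{Frontier estimation}
\label{frontier}

For $S\in\mathcal{R}_\beta$, the frontier $f_S$ about the unique pole is well
defined, and one can ask what is lost in its estimation when the pole is not given.
We work with $g_S=\Phi(f_S)$ and the norm $\|\cdot\|_1$ of $L^1(\sigma)$.

\subsection{A plug-in estimator}

Let $\hat g_n=\hat g_{\hat\theta_n,h}$, where $h$ is the dyadic number in
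$(h_n/2,h_n]$.

\begin{theorem}
\label{thfrontier}
Let $\beta<1$ and $\psi_n=\max(h_n,\eps_n^{1-\beta})^\beta$. Then
\[
\sup_{S\in\mathcal{R}_\beta}\E\,\|\hat g_n-g_S\|_1\leq C(\log n)^6\,\psi_n .
\]
Under the conditions of Theorem~\ref{thlower}, every estimator has maximal risk at
least $\psi_n/C$ on $\mathcal{R}_\beta$. If the pole is given, both statements hold
with $h_n^\beta$ in place of $\psi_n$, on replacing $\hat\theta_n$ by the point of
$\Theta_n$ nearest to the pole.
\end{theorem}
The inequality $\eps_n^{1-\beta}\leq h_n$ reads $3\beta^2+2D\beta\leq D$. Hence the
exponent is unaffected by ignorance of the pole if and only if
\[
\beta\leq\beta_d:=\frac{\sqrt{D^2+3D}-D}{3}.
\]
As $\beta\uparrow1$, the exponent of $\psi_n$ tends to zero.

\subsection{The planar case}

For $d=2$, the threshold is $\beta_2=1/3$, and the pole is located at the rate
\[
n^{-\frac{(1-\beta)(2+3\beta)}{(1+\beta)(1+3\beta)}}.
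\]
For $\beta<(\sqrt{33}-3)/12\simeq0.229$, this is faster than the rate $n^{-1}$ at
which the centre of a disc is estimated, although the shape of $S$ is unknown. The
table gives some values of the exponent $a$ in the minimax rate $n^{-a}$.
\begin{center}
\begin{tabular}{l|cccccc}
$\beta$ & $\to0$ & $1/5$ & $1/3$ & $1/2$ & $\to1$\\ \hline
defect $\ell_S$ & $0$ & $13/48$ & $3/8$ & $7/15$ & $5/8$\\
position of the pole & $2$ & $13/12$ & $3/4$ & $7/15$ & $0$\\
frontier, pole given & $0$ & $1/6$ & $1/4$ & $1/3$ & $1/2$\\
frontier, pole unknown & $0$ & $1/6$ & $1/4$ & $7/30$ & $0$
\end{tabular}
\end{center}

\section{Proofs}
\label{proofs}

It suffices to treat situation (P). Outside an event of exponentially small
probability, the points kept in situation (E) form a Poisson process with
$c=1/(2|S|)$. Our upper bounds are uniform for $c$ in a compact subset of
$(0,\infty)$, so they carry over. Conversely, if $c$ is a large enough constant, the
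Poisson process contains an $n$-sample outside an event of exponentially small
probability. The lower bounds, which hold for losses truncated at a constant, carry
over as well.

We write $u=\one_S$. An event holds {\em with high probability} (w.h.p.) if its
complement has probability $O(n^{-p})$ for every $p$, uniformly on
$\mathcal{S}_\beta$. Three classical facts are used. First, by Bernstein's
inequality, a Poisson variable $X$ with mean $\mu$ satisfies, with probability at
least $1-2e^{-t}$,
\begin{equation}
\label{bern}
|X-\mu|\leq\sqrt{2\mu t}+t\leq\mu/8+5t .
\end{equation}
Second, let $(Z_i)$ be a Poisson process with finite mean measure $\mu$, let $\phi$
be bounded, and let $k$ be bounded and symmetric. Then
$U=\sum_i\phi(Z_i)+\sum_{i\neq j}k(Z_i,Z_j)$ has mean
$\int\phi\,d\mu+\int k\,d\mu^{\otimes2}$ and (Reitzner and Schulte~(2013))
\begin{equation}
\label{var}
\mathrm{Var}\,U=\int\Big(\phi(z)+2\int k(z,z')\mu(dz')\Big)^2\mu(dz)
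+2\int k^2\,d\mu^{\otimes2}.
\end{equation}
Third, by the inequalities of Chebyshev and Hoeffding, the median of $L$
independent copies of a variable is within two standard deviations of its mean with
probability at least $1-e^{-L/8}$. Since $L\geq\log^2n$, polynomially many such
events hold simultaneously w.h.p.

\subsection{Proofs of section~\ref{main}: upper bounds}

1. We begin with two geometric lemmas. Let $\Lambda=1+\log(nV)$. The kernel of
$A_\theta$ has integral at most $\Lambda$ in each variable, so $A_\theta$ and
$A_\theta^*$ have norm at most $\Lambda$ on $L^\infty$ and on $L^2$. In particular,
for $w,w'$ with values in $[0,1]$,
\begin{equation}
\label{lip}
|Q_\theta(w)-Q_\theta(w')|\leq2\Lambda\int|w-w'| .
\end{equation}

\begin{lemma}
\label{lemQ}
For all $\theta\in\B$, $\;Q_\theta(u)\leq2\Lambda\,\ell_S(\theta)$ and
$\ell_S(\theta)\leq2Q_\theta(u)+C/n$.
\end{lemma}
\begin{proof}
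If $G$ is star-shaped about $\theta$, then $Q_\theta(\one_G)=0$, and (\ref{lip})
gives the first bound. For the second, fix a direction $x$ and let $v_0=v_0(x)$ be
the smallest maximizer of $v\mapsto\int_0^v(2u-1)$ on $[0,V]$. The mean of $u$ is at
least $1/2$ on every $[v,v_0]$, and at most $1/2$ on every $[v_0,v']$. Hence, for
$v\leq v_0-1/n$ and for $v'\geq v_0+1/n$ respectively,
\[
\int_v^{v_0}\frac{u(x,s)\,ds}{\max(s-v,1/n)}\geq\frac12,\qquad
\int_{v_0}^{v'}\frac{(1-u(x,s))\,ds}{\max(v'-s,1/n)}\geq\frac12 .
\]
The pairs below $v_0$ and the pairs above $v_0$ thus contribute together at least
$\frac12\big(\int_0^{v_0}(1-u)+\int_{v_0}^Vu\big)-1/n$ to $Q_\theta(u)$ on this ray.
Integrate over $x$ and take $G=\{v\leq v_0(x)\}$.
\end{proof}

\begin{lemma}
\label{lemmargin}
Let $\theta^*$ be a pole of $S$ and $\theta=\theta^*+re$, with $r>0$ and $|e|=1$.
For all $t>0$,
\begin{equation}
\label{margin}
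\ell_S(\theta)\geq\omega_S(t,e)/2-d|S|\,t/r .
\end{equation}
If $S\in\mathcal{R}_\beta$, then $\ell_S(\theta)\geq\min(r,1)^{\beta/(1-\beta)}/C$.
\end{lemma}
\begin{proof}
The bound (\ref{margin}) is trivial for $t\geq r$. For $0<s<1$, let $\Psi$ and
$\Psi^*$ be the homotheties of ratio $1-s$ with centres $\theta$ and $\theta^*$. If
$G$ is star-shaped about $\theta$, then $\Psi G\subset G$, so that
$|\Psi S\setminus S|\leq|\Psi S\setminus\Psi G|+|G\setminus S|\leq|S\triangle G|$.
Moreover, $\Psi^*S\subset S$ and $\Psi S=\Psi^*S+sre$. Therefore
\[
\tfrac12|S\triangle(S+sre)|=|(S+sre)\setminus S|
\leq|S\setminus\Psi^*S|+|\Psi S\setminus S|\leq ds|S|+\ell_S(\theta).
\]
The supremum over $s\leq t/r$ gives (\ref{margin}). Under (S.3), choose
$t^{1-\beta}=b\min(r,1)$ with $b=\min(1,\kappa/(4d|\B|))$. Then
$\ell_S(\theta)\geq\kappa t^\beta/4$.
\end{proof}

2. We turn to the pilot frontiers. Fix $S\in\mathcal{S}_\beta$ and a pole
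$\theta^*$, and write $S=\{v\leq g(x)\}$ about $\theta^*$.

\begin{lemma}
\label{lempilot}
i) For each dyadic $h\leq1$, there is a function $g_h$, constant on the cells of
$\mathcal{I}_h$ with values in $[0,V]$, such that $\|g-g_h\|_1\leq Ch^\beta$.\\
ii) W.h.p., $|\hat m/m-1|\leq C(L/m)^{1/2}$ and, for all $\theta\in\Theta_n$ and
all dyadic $h\in[n^{-2},1]$,
\[
\|\hat g_{\theta,h}-g\|_1\leq C\big(|\theta-\theta^*|^\beta+h^\beta+Lh^{-D}/m\big).
\]
\end{lemma}
\begin{proof}
i) Choose a point $x_I$ in each cell $I$ and let $r=4R\sqrt D\,h$. For
$z=\theta^*+yx$ with $x\in I$ and $y\leq2R$, let $\bar u(z)$ be the mean of $u$ on
the ball with centre $\theta^*+yx_I$ and radius $r$. This ball is contained in the
ball with centre $z$ and radius $2r$. So $|u(z)-\bar u(z)|$ is at most $2^d$ times
the mean of $|u(z+z')-u(z)|$ over $|z'|\leq2r$, and (S.2) gives
$\int|u-\bar u|\leq2^dK(2r)^\beta$. Take
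$g_h(x)=\int_0^{2R}\bar u(\theta^*+yx)y^Ddy$.

ii) Boundedly many cubes of the grid meet $\B$ and, by (S.1), one of them lies in
$S$ up to a null set. The bound on $\hat m$ follows from (\ref{bern}) with $t=L$.

Next, $\mathcal{G}_{\theta,h}$ has at most $\exp(Ch^{-D}\log n)$ elements. So,
w.h.p., (\ref{bern}) holds with $t=Lh^{-D}$ for all the counts $N'(G\setminus G')$,
$G,G'\in\mathcal{G}_{\theta,h}$, and all $\theta,h$. Rounding $g_h$ gives a set
$G_0\in\mathcal{G}_{\theta,h}$ with
\[
a_0:=|G_0\triangle S|\leq K|\theta-\theta^*|^\beta+C(h^\beta+1/n).
\]
Let $B_1=\hat G_{\theta,h}\setminus G_0$ and $B_2=G_0\setminus\hat G_{\theta,h}$.
Then $|B_1\cap S|\leq a_0$ and $|B_2\cap S|\geq|B_2|-a_0$. By the definition of
$\hat G_{\theta,h}$, and since $|\hat m/m-1|\leq1/4$,
\[
\tfrac38|B_1|-\tfrac58|B_2|\leq\frac{N'(B_1)-N'(B_2)}m
\leq\tfrac98a_0-\tfrac78(|B_2|-a_0)+\frac{10t}m .
\]
Thus $|\hat G_{\theta,h}\triangle S|\leq9a_0+40t/m$. Finally,
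$\|\hat g_{\theta,h}-g\|_1=|\hat G_{\theta,h}\triangle(S+\theta-\theta^*)|$, and
(S.2) completes the proof.
\end{proof}

3. For a partition $\cP$, let $u_B=|B\cap S|/|B|$, and let $P$ be the orthogonal
projection of $L^2(\B)$ onto the functions which are constant on its boxes. Define
\[
\iota(\cP)=\sum_{B\in\cP}|B|u_B(1-u_B),\qquad
\rho(\cP)=\iota(\cP)+nM(\cP)^{1/2}/m^2 .
\]
Since $u$ is an indicator,
$\iota(\cP)=\int(u-Pu)^2=\frac12\int|u-Pu|=|S|-\int(Pu)^2$.

\begin{lemma}
\label{lemselect}
W.h.p., $\rho(\hat\cP)\leq C(\log n)^5\eps_n^\beta$.
\end{lemma}
\begin{proof}
We condition on $N'$ and assume the conclusions of Lemma~\ref{lempilot}. Let
$\cP_0$ be a candidate with $|\theta-\theta^*|\leq\sqrt d\,n^{-2}$ and with
$h,\eps,\eta$ within a factor $2$ of $h_n,\eps_n,(\eps_n/h_n)^\beta$. Round
$g_\eps$ towards $\hat g_{\theta,h}$ to one of the levels (\ref{levels}). The result
$\gamma$ satisfies $|\gamma-g_\eps|\leq\eta|g_\eps-\hat g_{\theta,h}|+1/n$. The set
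$G=\{v\leq\gamma(x)\}\cap\B$ about $\theta$ is a union of boxes, so
\[
\iota(\cP_0)\leq|G\triangle S|\leq\|\gamma-g\|_1+K|\theta-\theta^*|^\beta
\leq C(\eps_n^\beta+\eta L^2h_n^\beta)\leq CL^2\eps_n^\beta .
\]
By (\ref{balance}), $M(\cP_0)\leq C(n\eps_n^\beta)^2\log n$. Hence
$\rho(\cP_0)\leq C(\log n)^5\eps_n^\beta$.

The kernel $k=\sum_B\one_B\otimes\one_B/|B|$ of $T_l(\cP)$ satisfies
$\int_Sk(\cdot,z')dz'=Pu$ and $\iint k^2=M(\cP)$. With primes referring to $\cP'$,
the variable $(T_l(\cP')-T_l(\cP))/m^2$ has mean $\iota-\iota'$. By (\ref{var}), its
variance is at most
\[
\frac4m\int(Pu-P'u)^2+\frac{4(M+M')}{m^2}
\leq\frac{8(\iota+\iota')}m+\frac{4(M+M')}{m^2}.
\]
Twice its standard deviation is thus at most
$\frac12(\iota+\iota')+C(\sqrt M+\sqrt{M'})/m$. This is eventually less than
$\frac12(\rho+\rho')$, because $n/m\to\infty$. So, w.h.p., for all pairs of candidates,
\[
|\Delta(\cP,\cP')/m^2-(\rho-\rho')|\leq(\rho+\rho')/2 .
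\]
It follows that
\[
\tfrac12\rho(\hat\cP)-\tfrac32\rho(\cP_0)\leq\Delta(\hat\cP,\cP_0)/m^2
\leq\max_{\cP'}\Delta(\cP_0,\cP')/m^2\leq\tfrac32\rho(\cP_0),
\]
that is, $\rho(\hat\cP)\leq6\rho(\cP_0)$.
\end{proof}

4. The selected partition serves for all the candidate poles at once.

\begin{lemma}
\label{lemunif}
W.h.p., $\max_{\theta\in\Theta_n}|\hat Q_n(\theta)-Q_\theta(u)|\leq C\Lambda\rho(\hat\cP)$.
\end{lemma}
\begin{proof}
Condition on $N',N_1,\dots,N_L$, assume the bound on $\hat m$ of
Lemma~\ref{lempilot}, and let $\iota,M,P$ refer to $\hat\cP$. Apply (\ref{bern}) to
$N''(B)$ with $t=m|B|/200$. W.h.p., every box with $\hat m|B|\geq L$ has
$u_B\geq1/4$ if it lies in $\Gamma$, and $u_B\leq3/4$ if it does not. Consequently,
\[
|\Gamma\setminus S|\leq4\iota,\qquad s:=|S\setminus\Gamma|\leq4\iota+2LM/m .
\]
Let $w_0=\int_Sp_z\,dz=(1-\one_\Gamma)Pu$. Then $\int w_0=s$ and
$\int|\one_\Gamma+w_0-u|\leq6\iota$. Given $N''$, the mean of $U_l(\theta)$ is
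$Q_\theta(\one_\Gamma+(m/\hat m)w_0)$. Expanding in $w_0$ and using (\ref{lip}), we get
\[
|\E\,U_l(\theta)-Q_\theta(u)|\leq C\Lambda s(L/m)^{1/2}+12\Lambda\iota .
\]
In (\ref{var}), the function which is squared in the first term vanishes on
$\Gamma$ and is bounded by $C\Lambda/m$. The kernel
$\langle p_z,A_\theta p_{z'}\rangle$ is that of $P_1A_\theta P_1$, where $P_1$ is an
orthogonal projection of rank at most $M$. Its squared $L^2$ norm is therefore at
most $M\Lambda^2$, and symmetrization does not increase it. Hence
$\mathrm{Var}\,U_l(\theta)\leq C\Lambda^2(s/m+M/m^2)$. As $s\leq Cs^{1/2}$, the
error of the median is, w.h.p. and for all $\theta$, at most
\[
C\Lambda\big(\iota+(Ls/m)^{1/2}+M^{1/2}/m\big)\leq C\Lambda\big(\iota+LM^{1/2}/m\big).
\]
The result follows from $L\leq Cn/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thupper} and Corollary~\ref{corpole}]
Take $\theta\in\Theta_n$ with $|\theta-\theta^*|\leq\sqrt d\,n^{-2}$. The set
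$S+\theta-\theta^*$ is star-shaped about $\theta$, so
$\ell_S(\theta)\leq Cn^{-2\beta}\leq C\eps_n^\beta$. By Lemmas~\ref{lemQ},
\ref{lemselect} and~\ref{lemunif}, w.h.p.,
\begin{equation}
\label{whp}
\ell_S(\hat\theta_n)\leq2Q_\theta(u)+C\Lambda\rho(\hat\cP)+C/n\leq C(\log n)^6\eps_n^\beta .
\end{equation}
On $\mathcal{R}_\beta$, Lemma~\ref{lemmargin} shows that the pole is unique and that
$|\hat\theta_n-\theta_S|\leq C\ell_S(\hat\theta_n)^{(1-\beta)/\beta}$. Both losses
are bounded, so the bounds hold in expectation.
\end{proof}

\subsection{Proofs of section~\ref{main}: lower bounds}

We use the method of two fuzzy hypotheses (Tsybakov~(2009), section~2.7.4), which
Reiss and Wahl~(2019) also apply to Poisson boundaries. The two random sets below
carry teeth directed towards two different poles. Each point has the same
probability of being covered under both laws, and the teeth stand on platforms of
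random height.

\medskip
1. For $x\in\R^D$ and $y<1$, let $\chi(x,y)=(x,1)/(1-y)\in\R^d$. This chart has
Jacobian $(1-y)^{-d-1}$ and maps vertical lines onto rays from the origin. Let
\[
W_k(x)=\sum_{j=0}^k2^{-j\beta}\sum_{q=1}^D\cos(2\pi2^jx_q),
\]
where $0\leq k\leq\infty$ if $\beta<1$, and $k=0$ if $\beta=1$. These functions are
bounded and $\beta$-H\"older uniformly in $k$, and $W_k$ has Lipschitz constant
$O(2^{k(1-\beta)})$.

\begin{lemma}
\label{lemrough}
Let $b'>0$. There exist a dyadic $c_1\leq1$ and $c_2>0$, depending only on $d$ and
$b'$, such that the following holds for every $b>0$ and all $\tau$ small enough in
terms of $d,\beta,b,b'$. Let $H\subset[-2,2]^D$ be a cube with side $\tau$ and
centre $x_H$, and let $2H$ be the concentric cube with side $2\tau$. Suppose that,
for $x\in2H$ and $|y|\leq1/2$,
\[
\chi(x,y)\in S\iff y\leq F(x):=y_0+b\tau^\beta W_k(x/\tau+\zeta),
\]
where $0\leq F\leq1/4$. Let $e=(e',e_d)$ be a unit vector with
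$|e'-e_dx_H|\geq b'$, and let $t=c_12^{-j}\tau$ with $j$ an integer in $[0,k]$. Then the
part of $S\triangle(S-te)$ in the cone over $H$ has volume at least
$\tau^D(c_2bt^\beta-2t)$.
\end{lemma}
\begin{proof}
Let $w=(1-F(x_H))(e'-e_dx_H)$, so that $3b'/4\leq|w|\leq1+2\sqrt D$. Choose $c_1$
with $c_1(1+2\sqrt D)\leq1/4$. Let $z=\chi(x,y)$, with $x\in H$ and $y$ between
$F(x)$ and $F(x+tw)$. Then $z+te=\chi(x^+,y^+)$, where $|y^+-y|\leq2t$ and
\[
x^+=x+t\,\frac{e'-e_dx}{z_d+te_d}=x+tw+O(t\tau^\beta)\in2H .
\]
Thus $F(x^+)=F(x+tw)+O(t^\beta\tau^{\beta^2})$. For given $x$, exactly one of $z$
and $z+te$ belongs to $S$ for a set of values of $y$ of length at least
\[
|F(x+tw)-F(x)|-O(t^\beta\tau^{\beta^2})-2t .
\]
Let $q$ maximize $|w_q|$. The mean of $|F(\cdot+tw)-F|$ on $H$ is at least the
modulus of the Fourier coefficient of $F(\cdot+tw)-F$ at frequency $2^j/\tau$ in
the $q$th coordinate. This modulus is $b\tau^\beta2^{-j\beta}|\sin(\pi c_1w_q)|$,
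which is at least $2c_2bt^\beta$ for a suitable $c_2$. Since the Jacobian is at
least $1$ for $y\geq0$, the result follows.
\end{proof}

2. We now define the random sets. Let $h\in(h_n/2,h_n]$ and
$\eps\in(c_0\eps_n/2,c_0\eps_n]$ be dyadic, where the small constant $c_0$ is fixed
in Lemma~\ref{lemtv}. For a cube $H\subset\R^D$ with side $\tau$, let
$\phi_H(x)=\min(1,4\,\mathrm{dist}_\infty(x,H^c)/\tau)$. This function equals $1$ on
the concentric cube with side $\tau/2$, called the plateau of $H$.

Cut $[0,1]^D$ into cells $I$ with side $h$, and cut the plateau of each cell into
cubes $J$ with side $\eps$. Independently of one another, the cells are declared
{\em full} or {\em active} with probability $1/2$, and each receives a height $y_I$
uniform on $[0,h^\beta]$. Put
\[
F=F^\circ+\sum_{I\ \mathrm{full}}2h^\beta\phi_I
+\sum_{I\ \mathrm{active}}\Big(y_I\phi_I+\eps^\beta\sum_{J\subset I}\phi_J\Big).
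\]
Here $F^\circ=0$ if $\beta=1$. If $\beta<1$, then
$F^\circ(x)=\frac18\phi_{[-1,0]^D}(x)(1+\tau_0^\beta W_{k_0}(x/\tau_0))$, where
$\tau_0$ is a small dyadic constant and $2^{-k_0}\tau_0=\eps/4$. The function $F$
takes its values in $[0,1/4]$, is $\beta$-H\"older with a bounded constant, and has
Lipschitz constant at most $C_1\eps^{\beta-1}$ with $C_1=C_1(d,\beta)\geq1$.

Let $\delta$ be the largest dyadic number not exceeding $\eps^{1-\beta}/(2C_1)$.
For $i\in\{0,1\}$, and with $\mathbf e_1$ the first basis vector, let
\[
\theta_i=i\delta\mathbf e_1,\qquad\xi_i(x,y)=x-i\delta(1-y)\mathbf e_1,
\qquad\mbox{so that}\quad\chi(x,y)=\theta_i+\chi(\xi_i,y).
\]
The rays from $\theta_i$ are thus the lines on which $\xi_i$ is constant.

To each cube $J$ of an active cell $I$, attach the lens
$O_J=\{y_I<y\leq y_I+\eps^\beta\phi_J(x)\}$ and the random function
\[
Y_J(\xi)=\eps^\beta\big(\tfrac12+b_0W_k(\nu\xi/\eps+\zeta_J)\big).
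\]
The phases $\zeta_J$ are independent and uniform on $[0,1]^D$, and $b_0>0$ is such
that $b_0|W_k|\leq1/4$. If $\beta<1$, we take $k=\infty$ and $\nu=4$. If $\beta=1$,
we take $k=0$ and a large dyadic constant $\nu$. The teeth are obtained by removing
from $O_J$ the set
\[
O_{i,J}=\{(x,y)\in O_J:\ y>y_I+Y_J(\xi_i(x,y))\}.
\]
Finally,
\[
S_i=\big([-2,2]^D\times[-1,1]\big)\cup
\chi\Big(\{0<y\leq F(x)\}\setminus\bigcup_JO_{i,J}\Big).
\]
Let $\mathcal{E}$ be the event that at least a quarter of the cells are active. Its
probability tends to $1$.

\begin{lemma}
\label{lemclass}
For $R,K,\kappa$ as in Theorem~\ref{thlower}, $S_i$ belongs to $\mathcal{S}_\beta$.
It has pole $\theta_i$, with a frontier which is at least $1$ and $\beta$-H\"older
with a bounded constant. On $\mathcal{E}$:\\
i) if $\beta<1$, then $|S_i\triangle(S_i+te)|\geq t^\beta/C$ for all unit vectors $e$
and all dyadic $t\leq c_1\tau_0$, and $S_i\in\mathcal{R}_\beta$;\\
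ii) $\ell_{S_i}(\theta)\geq\eps^\beta/C$ whenever $|\theta-\theta_i|\geq\delta/2$.
\end{lemma}
\begin{proof}
For fixed $\xi$, the function $y\mapsto y-F(\xi+i\delta(1-y)\mathbf e_1)$ has slope
at least $1/2$. In the coordinates $(\xi_i,y)$, the set $\{0<y\leq F(x)\}$ is
therefore $\{0<y\leq\tilde F(\xi_i)\}$, where the H\"older constant of $\tilde F$
is at most twice that of $F$. In the same way,
$O_J=\{y_I<y\leq y_I+\tilde\phi_J(\xi_i)\}$, where $\tilde\phi_J\geq0$ has a bounded
H\"older constant and equals $\eps^\beta$ on a cube $J'$ with side $\eps/2$. Each
ray meets the graph of $F$ once. Hence the sets $\{\tilde\phi_J>0\}$ are disjoint,
and $\tilde F=y_I+\tilde\phi_J$ on each of them. The part of $S_i$ above the box is thus
\[
\{0<y\leq F_i(\xi_i)\},\qquad F_i=\tilde F-\sum_J(\tilde\phi_J-Y_J)_+ ,
\]
and $F_i$ has a bounded H\"older constant. The rays which meet this part leave the
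box through its upper face. This proves the claims on the pole and the frontier,
and (S.1) and (S.2) follow.

On $J'$ we have $F_i=y_I+Y_J$. Tile each $J'$ by cubes $2H$, where $H$ has side
$\tau=\eps/\nu$. On $\mathcal{E}$, the cubes $H$ have total measure at least
$2c_3:=8^{-D}/4$. For a unit vector $e$, those with $|e'-e_dx_H|<b'$ lie in a ball
of radius $O(b'+\tau)$, because their existence forces $|e_d|$ to be bounded below
when $b'$ is small. So, for $b'=b'(d)$ small enough, the other cubes have total
measure at least $c_3$. Lemma~\ref{lemrough}, applied to $S_i-\theta_i$, gives
\begin{equation}
\label{rough}
|S_i\triangle(S_i+te)|\geq c_3(c_2b_0\nu^\beta t^\beta-2t),
\qquad t=c_12^{-j}\eps/\nu,\quad0\leq j\leq k .
\end{equation}

Let $\beta<1$. Then (\ref{rough}) proves the inequality in i) for $t\leq c_1\eps/4$.
For $c_1\eps/4\leq t\leq c_1\tau_0$, apply the same argument to $S_i$ itself on the
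plateau of $[-1,0]^D$, with $\tau=\tau_0$ small enough. Since $\omega_{S_i}(t,e)$
increases with $t$, (S.3) follows. Lemma~\ref{lemmargin} then yields ii), because
$\delta^{\beta/(1-\beta)}$ is of order $\eps^\beta$.

Let $\beta=1$. Then $\delta$ is a constant which does not depend on $\nu$. Choose
$\nu$ so large that $c_3(c_2b_0\nu-2)\geq2+4d|S_i|/\delta$ for all realizations.
By (\ref{margin}) and (\ref{rough}), $\ell_{S_i}(\theta)\geq c_1\eps/\nu$, which is ii).
\end{proof}

3. Let $\mathbb{P}_i$ be the law of the Poisson process on the random set $S_i$.

\begin{lemma}
\label{lemtv}
If $c_0$ is small enough, the total variation distance between $\mathbb{P}_0$ and
$\mathbb{P}_1$ is at most $1/4$.
\end{lemma}
\begin{proof}
We work in the coordinates $(x,y)$, with $\mu=nc(1-y)^{-d-1}dx\,dy$. The constants
in this proof do not depend on $c_0$. Outside the disjoint regions
$\Omega_I=\{0<y\leq2h^\beta\phi_I(x)\}$, the sets $S_0$ and $S_1$ are equal and not
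random. The restrictions of the process to the $\Omega_I$ are independent, so we
fix one cell $I$. Put $\eta=(\eps/h)^\beta$ and $\lambda=(\eps/h)^{\beta+D}$. Then
$\mu(\Omega_I)\leq C$, $\mu(O_J)\leq C\lambda$, and the cell has at most
$\eta/\lambda$ lenses.

Let $\mathbb{Q}$ be the Poisson law with mean measure $\mu$ on $\Omega_I$. For
$G\subset\Omega_I$, the Poisson law on $G$ has density
$e^{\mu(\Omega_I\setminus G)}\one\{\mathcal{X}\subset G\}$ with respect to
$\mathbb{Q}$, where $\mathcal{X}$ is the configuration. Take for $G$ the set
$\Omega_I\cap\{y\leq F(x)\}$ of an active cell, which depends on $y_I$ but not on
$i$. The density of $\mathbb{P}_i$ on $\Omega_I$ is
\[
\pi_i=\frac12+\frac12\,\E_{y_I}\Big[e^{\mu(\Omega_I\setminus G)}
\one\{\mathcal{X}\subset G\}\prod_Jq_{i,J}\Big],\qquad
q_{i,J}=\E_{\zeta_J}\big[e^{\mu(O_{i,J})}\one\{\mathcal{X}\cap O_{i,J}=\emptyset\}\big].
\]
The law of $Y_J(\xi)$ does not depend on $\xi$. So, given $y_I$, the probability
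$P(z\in O_{i,J})$ does not depend on $i$, and neither does $\E\,\mu(O_{i,J})$. Now
\[
q_{i,J}=\left\{\begin{array}{ll}
1+\E\,\mu(O_{i,J})+O(\lambda^2)&\mbox{if }\mathcal{X}\cap O_J=\emptyset,\\
1-P(z\in O_{i,J})+O(\lambda)&\mbox{if }\mathcal{X}\cap O_J=\{z\},
\end{array}\right.
\]
and $0\leq q_{i,J}\leq e^{\mu(O_J)}$ in all cases. Hence $|q_{0,J}-q_{1,J}|$ is at
most $C\lambda^2$, $C\lambda$ or $C$, according as $O_J$ contains no point, one
point or more. Moreover,
$|\prod q_{0,J}-\prod q_{1,J}|\leq e^{\mu(\Omega_I)}\sum|q_{0,J}-q_{1,J}|$.

Let $X_1$ be the number of points of $\mathcal{X}$. Let $X_2$ be the number of
ordered pairs of distinct points which lie above the same cube $J$ and whose heights
differ by at most $\eps^\beta$. A given point $(x,y)$ can belong to a lens only if
$y_I\in[y-\eps^\beta,y]$, which has probability at most $\eta$. Averaging over $y_I$
therefore gives
\[
|\pi_0-\pi_1|\leq C\eta\,(\lambda+\lambda X_1+X_2).
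\]
Under $\mathbb{Q}$, $\E X_1^2\leq C$. The possible partners of a point form a set of
$\mu$-measure at most $C\lambda$, so $\E X_2^2\leq C\lambda$ by (\ref{var}). As
$\pi_0\geq1/2$, the $\chi^2$ divergence for one cell is at most $C\eta^2\lambda$.
Multiplying over the $h^{-D}$ cells,
\[
1+\chi^2(\mathbb{P}_1,\mathbb{P}_0)\leq\exp\big(Ch^{-D}(\eps/h)^{3\beta+D}\big)
\leq\exp\big(Cc_0^{3\beta+D}\big),
\]
since $\eps_n^{3\beta+D}=h_n^{3\beta+2D}$. The total variation distance is at most
the square root of the $\chi^2$ divergence, whence the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlower}]
The events $\{|\tilde\theta_n-\theta_i|<\delta/2\}$, $i=0,1$, are disjoint. By
Lemma~\ref{lemtv}, $\mathbb{P}_i(|\tilde\theta_n-\theta_i|\geq\delta/2)\geq3/8$ for
some $i$. Since $P(\mathcal{E})\to1$, there is a realization of $S_i$ in
$\mathcal{E}$ under which this event has probability at least $1/4$. Both bounds now
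follow from Lemma~\ref{lemclass}, because $\eps$ is of order $\eps_n$ and $\delta$
is of order $\eps_n^{1-\beta}$.
\end{proof}

\subsection{Proofs of section~\ref{frontier}}

\begin{proof}[Proof of Theorem~\ref{thfrontier}]
a) Lemma~\ref{lempilot} holds for all $\theta\in\Theta_n$ simultaneously. Hence, w.h.p.,
\[
\|\hat g_n-g_S\|_1\leq C\big(|\hat\theta_n-\theta_S|^\beta+L^2h_n^\beta\big).
\]
By (\ref{whp}) and Lemma~\ref{lemmargin}, the first term is at most
$C(\log n)^6\eps_n^{\beta(1-\beta)}$. When the pole is given, it is
$O(n^{-2\beta})$. The loss is bounded, so the upper bounds follow.

b) An estimator $\tilde g$, which we may take non-negative, defines a set $\tilde G$
star-shaped about the origin, and
$\|\tilde g-g_S\|_1=|\tilde G\triangle(S-\theta_S)|$. Consider the random set $S_0$,
whose pole is the origin. The region $\Omega_I'=\chi(\Omega_I\cap\{y>3h^\beta/2\})$
has volume of order $h^{\beta+D}$. It is contained in $S_0$ if $I$ is full, and
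disjoint from $S_0$ otherwise. Whatever $S_0$ is, $\Omega_I$ contains no observed
point with probability at least $e^{-C}$. In that case, both states of $I$ have
posterior probability at least $e^{-C}/2$. The expected volume of
$(\tilde G\triangle S_0)\cap\bigcup_I\Omega'_I$ is therefore at least $h^\beta/C$.
This volume never exceeds $Ch^\beta$, so the complement of $\mathcal{E}$ contributes
$o(h^\beta)$. This gives the lower bound $h_n^\beta/C$, whether or not the pole is
given.

c) It remains to consider an unknown pole and $\beta>\beta_d$, so that
$\delta/h\to\infty$. Fix a realization $S^*$ of $S_0$ in $\mathcal{E}$. By
Lemma~\ref{lemclass}~i), $a^*:=|(S^*-\theta_0)\triangle(S^*-\theta_1)|\geq\delta^\beta/C$.
The events $\{|\tilde G\triangle(S^*-\theta_i)|<a^*/2\}$, $i=0,1$, are disjoint, and
every realization of $S_0$ or $S_1$ differs from $S^*$ by a volume
$O(h^\beta)=o(a^*)$. As in the proof of Theorem~\ref{thlower}, there is a set of
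$\mathcal{R}_\beta$ under which the loss exceeds $a^*/4$ with probability at least
$1/4$. Since $a^*\geq\eps_n^{\beta(1-\beta)}/C$, the proof is complete.
\end{proof}

\bigskip
\noindent{\large\bf References}
\begin{description}

\item Ba\'{\i}llo, A. and Cuevas, A. (2001)
On the estimation of a star-shaped set.
{\em Adv. Appl. Probab.}, {\bf 33}, 717--726.

\item Bickel, P. J. and Ritov, Y. (1988)
Estimating integrated squared density derivatives: sharp best order of convergence estimates.
{\em Sankhy\=a A}, {\bf 50}, 381--393.

\item Cholaquidis, A. and Cuevas, A. (2020)
Set estimation under biconvexity restrictions.
{\em ESAIM: Probab. Statist.}, {\bf 24}, 770--788.

\item Galerne, B. (2011)
Computation of the perimeter of measurable sets via their covariogram. Applications to random sets.
{\em Image Anal. Stereol.}, {\bf 30}, 39--51.

\item Gayraud, G. (1997)
Estimation of functionals of density support.
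{\em Math. Methods Statist.}, {\bf 6}, 26--46.

\item Geffroy, J. (1964)
Sur un probl\`eme d'estimation g\'eom\'etrique.
{\em Publ. Inst. Statist. Univ. Paris}, {\bf 13}.

\item Girard, S. and Menneteau, L. (2011)
Smoothed extreme value estimators of non-uniform point processes boundaries with application to star-shaped supports estimation.
arXiv:1103.6112.

\item Hartigan, J. A. (1987)
Estimation of a convex density contour in two dimensions.
{\em J. Amer. Statist. Assoc.}, {\bf 82}, 267--270.

\item Kamiya, H. (2017)
Estimation of the shape of the density contours of star-shaped distributions.
arXiv:1701.05994.

\item Korostelev, A. P. and Tsybakov, A. B. (1993)
{\em Minimax Theory of Image Reconstruction.}
Lecture Notes in Statistics, {\bf 82}, Springer, New York.

\item Lachi\`eze-Rey, R. and Vega, S. (2015)
Boundary density and Voronoi set estimation for irregular sets.
arXiv:1501.04724.

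\item Lerasle, M. and Oliveira, R. I. (2011)
Robust empirical mean estimators.
arXiv:1112.3914.

\item Lugosi, G. and Mendelson, S. (2020)
Risk minimization by median-of-means tournaments.
{\em J. Eur. Math. Soc.}, {\bf 22}, 925--965.

\item Mammen, E. and Tsybakov, A. B. (1995)
Asymptotical minimax recovery of sets with smooth boundaries.
{\em Ann. Statist.}, {\bf 23}, 502--524.

\item Reiss, M. and Selk, L. (2017)
Efficient estimation of functionals in nonparametric boundary models.
{\em Bernoulli}, {\bf 23}, 1022--1055.

\item Reiss, M. and Wahl, M. (2019)
Functional estimation and hypothesis testing in nonparametric boundary models.
{\em Bernoulli}, {\bf 25}, 2597--2619.

\item Reitzner, M. and Schulte, M. (2013)
Central limit theorems for $U$-statistics of Poisson point processes.
{\em Ann. Probab.}, {\bf 41}, 3879--3909.

\item Rudemo, M. (1982)
Empirical choice of histograms and kernel density estimators.
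{\em Scand. J. Statist.}, {\bf 9}, 65--78.

\item Tsybakov, A. B. (2009)
{\em Introduction to Nonparametric Estimation.}
Springer, New York.

\end{description}

\end{document}
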